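\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A State-Myopic Encoder Attains the Noiseless-Feedback Capacity of Binary and Gaussian Channels with an Online Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
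\begin{document}
\maketitle

\begin{abstract}
We study channels attacked by a budget-limited online jammer, which knows the message, the current input and all past signals. A \emph{state-myopic} encoder observes the past jamming symbols through a noisy memoryless channel. It shares no randomness with the decoder, and the decoder sends nothing back. We determine the capacity under vanishing maximum error for binary and Gaussian channels, and show that it equals the capacity with noiseless feedback. For bit flips, every observation channel whose output depends on its input yields the whole Berlekamp--Zigangirov curve, so the tolerable fraction of flips jumps from $1/4$ to $1/3$. We also obtain the capacity when random flips are added. For the Gaussian channel, Gaussian observation noise of any finite variance yields the correlated-jamming capacity, which even a secret shared key cannot improve. For $q$-ary errors without random noise, noiseless feedback is again matched, provided that the observation channel has linearly independent rows. The encoder can be deterministic if no state is observed deterministically.
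\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a transmitter which sends a message over the channel $Y=X+S+W$. Here $W$ is random noise, possibly absent, and the state $S$ is chosen by a jammer with a limited budget. The jammer is \emph{online}: it sees each input before it acts, but it does not see future inputs. The transmitter in turn overhears the jammer, though poorly. After each channel use it obtains a version $Z$ of $S$ through a noisy memoryless channel $P_{Z|S}$. We ask how much this view is worth.

Budkuley and Jaggi~\cite{bj} call such an encoder \emph{state-myopic}. They treated an unconstrained jammer which does not see the input and whose state is observed non-causally. Their capacity formula moves between the classical values for no state knowledge and for perfect state knowledge as the quality of $P_{Z|S}$ varies. They proposed causality, cost constraints and continuous alphabets for further study, and pointed to the difficulty of obtaining deterministic codes.

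Against an online jammer, the two extremes have been studied at length. Suppose that a fraction $p$ of the bits may be flipped. When the encoder sees nothing, the capacity was determined in~\cite{djls,cjl}, and it vanishes for $p\ge1/4$. When it sees the past states exactly, the problem is that of error correction with noiseless feedback, or searching with lies. The capacity is then the curve of Berlekamp~\cite{ber} and Zigangirov~\cite{zig}, which is positive for $p<1/3$. For alphabets of size $q\ge3$, Ahlswede, Deppe and Lebedev~\cite{adl} gave an upper bound, and attained it for $p\ge1/q$ and at countably many smaller values; see~\cite{jmzbj} for a recent account. For real alphabets, with input power $P$, jamming power $N$ and no random noise, the case without feedback is studied in~\cite{ldjls}. There no positive rate is possible when $N>P/2$. With noiseless feedback, Joshi et al.~\cite{jpzbj} obtained positive rates up to $N/P=8/9$. Houri, Merhav and Sabag~\cite{hms} show that a linear scheme achieves $\frac12\ln(P/N)$ against noise sequences of power $N$. Mixtures of random noise and online jamming were considered in~\cite{srl}, where the erasure case is solved and bounds are given for bit flips.

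The threshold $1/3$ survives when the feedback is scarce but noiseless~\cite{hkv,ggz}. A corruptible link on which the receiver may send \emph{coded} feedback has been studied in~\cite{gkz}. A passive noisy link is a different matter, and the gains of feedback are known to be fragile under it. On the Gaussian channel, for instance, any noise in the link reduces the rate of linear feedback schemes to zero~\cite{klw}. The difficulty in our setting is that a noiseless-feedback scheme rests on a record which both ends hold exactly, such as the number of errors charged to each message. A myopic encoder cannot in general reconstruct this record. Nor can the two ends simply agree on a rounded summary of it, because the jammer can steer the summary onto a rounding boundary.

In this work we show that the noise in the observation nevertheless costs nothing on binary and Gaussian channels. The same holds for $q$-ary errors under an observation channel of full row rank. To our knowledge, these are the first exact capacities for an online jammer and an encoder with an informative but noisy view. The results follow from one general coding theorem. Its code replaces the record of all messages by a scoreboard of $(\ln\ln n)^{O(1)}$ labels, where $n$ is the block length. The scoreboard is a function of the channel output alone, and at most one label can finish with a low score. It depends continuously on the output, so the encoder can follow it approximately. The encoder first uses a random code, during which all messages share a single entry of the scoreboard. Once it has delivered enough information, it adopts a label.

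Several ingredients are borrowed. The discrete converse is Berlekamp's translation argument, in the randomized ``babble and push'' form of~\cite{djls}; see also~\cite{jpzbj,srl}. Scoreboards go back to~\cite{ber,sw}, and~\cite{ggz} plays a small game of this kind on hashed messages with noiseless feedback. Our potential is the exponential potential for Blackwell approachability~\cite{cbl}. Pruning a list by hashing appears in~\cite{lan}, iterated hashing in~\cite{gn}, and rounding with a varying radius in~\cite{ckr}. What is new is a code which needs no exact agreement between the two ends and still loses no rate.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs}, with three lemmas deferred to the Appendix. Section~\ref{sec:discussion} discusses their scope.

\section{Notation and Problem Setup}\label{sec:setup}
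\subsection{Notation}
Logarithms are natural unless a base is shown, and rates are in nats. We write $[K]=\{1,\dots,K\}$, $\bX^i=(X_1,\dots,X_i)$ and $\bX=\bX^n$. The Euclidean norm is $|\cdot|$, and $\cP(\cX)$ is the set of distributions on $\cX$. Let
\[
h_q(u):=-u\ln u-(1-u)\ln(1-u)+u\ln(q-1).
\]
All $o(\cdot)$ and $O(\cdot)$ terms are uniform over messages and jamming strategies.

\subsection{Problem Setup}
An $(n,R)$ code carries a message $M\in[\lceil e^{nR}\rceil]$. The $i$-th channel use has three steps.
\begin{enumerate}
\item The encoder chooses $X_i$ from $M$, $\bZ^{i-1}$ and its private randomness.
\item The jammer, which knows the code, chooses $S_i$ from $M,\bX^i,\bS^{i-1},\bY^{i-1},\bZ^{i-1}$ and its own randomness.
\item The decoder receives $Y_i=X_i+S_i+W_i$, and the encoder receives $Z_i\sim P_{Z|S}(\cdot|S_i)$. The two noises are independent of each other and of everything earlier.
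\end{enumerate}
The decoder estimates $M$ from $\bY$. We consider two channels.

\emph{Discrete channel:} Addition is in $\bbZ_q$, and $Z$ has a finite alphabet. At most $pn$ of the $S_i$ are non-zero, where $0<p\le1$. If $q=2$, then $W_i$ is Bernoulli$(\sigma)$ with $0\le\sigma<1/2$. If $q\ge3$, then $W_i=0$ and we set $\sigma=0$.

\emph{Gaussian channel:} All signals are real. The constraints $|\bX|^2\le nP$ and $|\bS|^2\le nN$, with $P,N>0$, must hold whatever the respective party observes. The noise $W_i$ is centred Gaussian with variance $\sigma^2\ge0$. The observation is $Z_i=S_i+V_i$, where $V_i$ is centred Gaussian with variance $\sigma_0^2\in(0,\infty)$.

A rate $R$ is \emph{achievable} if there are $(n,R)$ codes whose error probability, maximized over messages and jammers, tends to zero. The supremum of achievable rates is $C_s$. We write $C_d$ for this supremum when the encoder has no private randomness. We write $C_f$ for it when the encoder has private randomness and is given $(\bS^{i-1},\bY^{i-1})$ exactly. Such an encoder can simulate the observations, so $C_d\le C_s\le C_f$.

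\section{The Main Results}\label{sec:results}
For the discrete channel, let $\kappa=3$ if $q=2$, and $\kappa=2$ otherwise. For $\lambda>1$ put
\[
\rho(\lambda):=\log_\lambda\frac{q\lambda}{\lambda+q-1},\qquad u(\lambda):=\frac{q-1}{\lambda+q-1}.
\]
Substitution gives
\begin{equation}\label{eq:tangent}
\ln q-h_q(u(\lambda))=(\rho(\lambda)-u(\lambda))\ln\lambda .
\end{equation}
Also $\rho(e^\theta)=-\theta^{-1}\ln\bbE e^{-\theta D}$ for $D\sim\mathrm{Bernoulli}(1-1/q)$, so $\rho$ decreases strictly from $1-1/q$ to $0$. We may therefore define
\[
p':=\sigma+(1-2\sigma)p,\qquad \rho^*:=\sigma+\frac{1-2\sigma}{\kappa},\qquad \lambda^*:=\rho^{-1}(\rho^*),\qquad u^*:=u(\lambda^*).
\]

\begin{theorem}\label{thm:disc}
For the discrete channel, if the rows of $P_{Z|S}$ are linearly independent, then
\begin{equation}\label{eq:disc}
C_s=C_f=\begin{cases}
\ln q-h_q(p'), & p'\le u^*,\\
(\rho^*-p')\ln\lambda^*, & u^*\le p'\le\rho^*,\\
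0,& p'\ge\rho^*.
\end{cases}
\end{equation}
If, in addition, no row of $P_{Z|S}$ is a point mass, then $C_d$ has the same value.
\end{theorem}

\begin{theorem}\label{thm:gauss}
For the Gaussian channel and every $\sigma_0^2\in(0,\infty)$,
\begin{equation}\label{eq:gauss}
C_d=C_s=C_f=\begin{cases}
\dfrac12\ln\dfrac{P}{N+\sigma^2}, & N<P,\ \ N+\sigma^2\le\sqrt{NP},\\[3mm]
\dfrac12\ln\Big(1+\dfrac{(\sqrt P-\sqrt N)^2}{\sigma^2}\Big), & N<P,\ \ N+\sigma^2>\sqrt{NP},\\[2mm]
0,& N\ge P.
\end{cases}
\end{equation}
No larger rate is achievable even with noiseless feedback together with a secret shared key.
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}
\item For $q=2$, linear independence means only that the two rows of $P_{Z|S}$ differ. If $\sigma=0$, then $\lambda^*=2+\sqrt5$ and $u^*=(3-\sqrt5)/4$, and \eqref{eq:disc} is the Berlekamp--Zigangirov curve.
\item For $q\ge3$ we have $\lambda^*=(q-1)^2$ and $u^*=1/q$. Thus the upper bound of~\cite{adl} is attained for every $p$, with vanishing error probability.
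\item The value \eqref{eq:gauss} is that of the mutual information game with a correlated jammer; see~\cite{med}.
\item Both theorems also hold when the observation channel is applied to $Y_i$ in place of $S_i$, that is, under passive noisy feedback. The proofs indicate the change.
\end{enumerate}

The observation may even deteriorate with the block length, and the critical exponent is $1/2$.

\begin{corollary}\label{cor:weak}
Let $q=2$ and $\sigma=0$. At block length $n$, let $P_{Z|S}$ be binary symmetric with crossover probability $\frac12-n^{-\alpha}$. If $0<\alpha<1/2$, then $C_s$ is given by \eqref{eq:disc}. If $\alpha>1/2$, then $C_s$ equals the capacity with no observation.
\end{corollary}

We now state the coding theorem behind these results. It concerns any causal mechanism, controlled by a jammer, which turns $X_i\in\cX$ into an output $Y_i\in\cY\subseteq\bbR^k$ and an observation $Z_i$. Fix a function $d:\cX\times\cY\to[0,\infty)$, a set $\bar\cY\subseteq\bbR^k$, and constants $\Lambda$, $B\ge1$ and $\eta\in(0,1/3)$. We assume the following for every encoder and all large $n$.
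\begin{itemize}
\item[(A1)] $|d(x,y)-d(x',y)|\le B(1+|y|)$ and $|d(x,y)-d(x,y')|\le B(1+|y|+|y'|)|y-y'|$.
\item[(A2)] With probability $1-o(1)$, we have $\sum_i d(X_i,Y_i)\le n\Lambda$ and $\sum_i|Y_i|^2\le Bn$.
\item[(A3)] There are random variables $\bar Y_i\in\bar\cY$, and estimates $\hat Y_i\in\bbR^k$ and $\hat D_i\in\bbR$ computed from $(X_i,Z_i)$, such that
\[
\Xi_i:=\big(\bar Y_i-Y_i,\ \hat Y_i-Y_i,\ \hat D_i-d(X_i,Y_i)\big)
\]
is a martingale difference sequence with respect to the history of all signals, and $\sum_i\bbE|\Xi_i|^2\le n^{2-3\eta}$.
\end{itemize}
One more condition is needed only for deterministic encoding.
\begin{itemize}
\item[(A4)] There are $\xi<1$ and a function $\varphi$ with finite range such that, given the past, $\varphi(Z_i)$ takes no value with probability above $\xi$.
\end{itemize}

Fix $\theta>0$. A \emph{move} is a pair $(\pi,G)$ consisting of $\pi\in\cP(\cX)$ and an affine \emph{score} $G(y)=g_0+\langle g,y\rangle$, with $|g_0|,|g|\le B$, such that
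\begin{equation}\label{eq:move}
\bbE_{X\sim\pi}\,e^{\theta(G(y)-d(X,y))}\le1\qquad\text{for all }y\in\cY .
\end{equation}
The move is \emph{pure} if $\pi$ is a point mass at some $x$. In that case \eqref{eq:move} says that $G(y)\le d(x,y)$.

Call a number $\rho$ \emph{sustainable} if the following holds. For every finite probability vector $(\mu_0,\mu_1,\dots)$ with $\mu_a\le1/2$ for all $a\ge1$, there are moves $(\pi_a,G_a)$, pure for all $a\ge1$, such that
\begin{equation}\label{eq:sustain}
\sum_{a\ge0}\mu_aG_a(\bar y)\ge\rho\qquad\text{for all }\bar y\in\bar\cY .
\end{equation}

\begin{theorem}\label{thm:general}
Assume (A1)--(A3), and let $\rho$ be sustainable. Then every positive rate $R<\theta(\rho-\Lambda)$ is achievable. If (A4) also holds, it is achievable with a deterministic encoder.
\end{theorem}

\section{Proofs}\label{sec:proofs}
Both applications of Theorem~\ref{thm:general} use the following fact.

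\begin{lemma}\label{lem:groups}
Finitely many weights in $[0,1/2]$ with sum at most $1$ can be split into three groups, possibly empty, each of total weight at most $1/2$.
\end{lemma}
\begin{IEEEproof}
Start with singletons. While there are four or more groups, the two lightest weigh at most $1/2$ together; merge them.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:disc}}
\subsubsection{Converse}
We bound $C_f$, with $M$ uniform. Fix $\alpha,v\in[0,1]$ such that
\begin{equation}\label{eq:budget}
\alpha v+(1-\alpha)/\kappa<p,
\end{equation}
and let $v'=\sigma+(1-2\sigma)v$. We claim that no rate $R>\alpha(\ln q-h_q(v'))$ is achievable. The attack is first described without regard to the budget.

For the first $t=\lfloor\alpha n\rfloor$ uses the states are i.i.d. Each is zero with probability $1-v$, and is otherwise uniform on the non-zero symbols. Then $I(M;\bY^t)\le t(\ln q-h_q(v'))$, so $H(M|\bY^t)$ grows linearly in $n$. Let $U$ be the posterior probability, given $\bY^t$, of all messages other than the two most likely. Since
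\[
H(M|\bY^t)\le\ln3+\bbE[U]\ln\lceil e^{nR}\rceil,
\]
we have $\bbE U\ge c$ for some constant $c>0$ and all large $n$.

Call the message, the private randomness and $\bS^t$ the \emph{history} of the encoder. The jammer draws $\kappa-1$ further histories independently from the conditional law given $\bY^t$. It arranges the $\kappa$ histories in slots, with the true one in a uniformly chosen slot. Their messages are distinct with probability at least $\bbE U^2\ge c^2$. Each history has the law of the true one. So, with probability $1-o(1)$, each contains at most $\alpha vn+o(n)$ non-zero states.

For the remaining $r=n-t$ uses the jammer simulates the false encoders alongside the true one. From their $\kappa$ inputs it selects a symbol $T_i$, and it sets $S_i=T_i-X_i$. A simulated encoder with input $x$ is fed the state $T_i-x$ and the actual output $Y_i$. The following rules ensure that two slots each disagree with $T_i$ at most $\tau=\lceil r/\kappa\rceil$ times.
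\begin{itemize}
\item If $\kappa=2$, follow the two slots alternately.
\item If $\kappa=3$, follow the majority until two slots have at least $\tau$ disagreements each. If this never happens, we are done. Otherwise follow, from then on, the slot which has just reached $\tau$. Suppose that the third slot has $e$ disagreements at that moment. At most one slot disagrees with a majority, so at least $2\tau+e$ uses have passed. The third slot therefore ends with at most $r-2\tau\le\tau$ disagreements.
\end{itemize}

By \eqref{eq:budget}, with probability at least $c^2-o(1)$ there are two slots with different messages whose entire state sequences respect the budget. The decoder is wrong for at least one of them. The joint law of the slots and $\bY$ does not depend on which slot is the true one. Hence, with probability at least $(c^2-o(1))/\kappa$, the true states respect the budget and the decoder errs. A jammer which follows this attack until its budget runs out is admissible and causes at least this error probability. The claim follows.

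If $p'\le u^*$, take $\alpha=1$ and $v\uparrow p$. Otherwise choose $v$ with $v'=u^*$. Condition \eqref{eq:budget} then reads $\alpha u^*+(1-\alpha)\rho^*<p'$. Letting $\alpha\downarrow\max\{\rho^*-p',0\}/(\rho^*-u^*)$ and using \eqref{eq:tangent} gives \eqref{eq:disc}.

This choice of $v$ requires $u^*\ge\sigma$, which needs checking only for $q=2$. The function $\ln\frac{1-w}{w}$ is convex on $(0,1/2]$, so
\[
\ln2-h_2(u^*)=\int_{u^*}^{1/2}\ln\frac{1-w}{w}\,dw\le\frac12\Big(\frac12-u^*\Big)\ln\lambda^* .
\]
By \eqref{eq:tangent}, $(1+\sigma)/3=\rho^*\le u^*/2+1/4$. Thus $u^*\ge(1+4\sigma)/6>\sigma$.

\subsubsection{Achievability}
Identify the output $w\in\bbZ_q$ with the unit vector $e_w\in\bbR^q$, and let $d$ be the Hamming distance. Then (A1) holds with $B=q$. Given $S_i$ and the past, $Y_i$ differs from $X_i$ with probability $\sigma+(1-2\sigma)\mathbf 1_{\{S_i\ne0\}}$. By Azuma's inequality, (A2) holds for every $\Lambda>p'$.

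Let $\bar y_w:=(1-2\sigma)e_w+(2\sigma/q)(1,\dots,1)$ and $\bar\cY:=\{\bar y_w:w\in\bbZ_q\}$. The conditional mean of the output is $\bar Y_i:=\bar y_{X_i+S_i}$. By linear independence there is a function $\hat y$ with
\[
\sum_zP_{Z|S}(z|s)\,\hat y(x,z)=\bar y_{x+s}\qquad\text{for all }x,s.
\]
Put $\hat Y_i=\hat y(X_i,Z_i)$ and $\hat D_i=1-\langle e_{X_i},\hat Y_i\rangle$. These are bounded, so (A3) holds with $\eta=1/4$. (If $Y_i$ is observed in place of $S_i$, take an unbiased estimate of $Y_i$.) If no row is a point mass, (A4) holds with $\varphi(z)=z$.

Fix $\lambda\ge\lambda^*$ and $\theta=\ln\lambda$. We show that $\rho(\lambda)$ is sustainable. The function $\chi(v):=\log_\lambda(1+(\lambda-1)v)$ is increasing and concave on $[0,\infty)$, with $\chi(0)=0$ and $\chi(1)=1$. For every $\pi$, the linear score given by $G(e_w)=1-\chi(\pi(w))$ satisfies \eqref{eq:move} with equality.

Let $\phi:=\chi(1/q)=1-\rho(\lambda)$, and define $\phi'$ by $\phi=(1-2\sigma)\phi'+2\sigma/q$. From $\rho(\lambda)\le\rho^*$ we get $\phi\ge1/2$ and $\phi'\ge1-1/\kappa$. Given $\mu$, set
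\[
\ell^*:=\mu_0\phi+(1-\mu_0)\phi'\ \ge\ \max\{1/2,\ (1-1/\kappa)(1-\mu_0)\}.
\]
Split the weights $\mu_a$, $a\ge1$, by Lemma~\ref{lem:groups}. If $q=2$, merge the two lightest groups, which together weigh at most $\frac23(1-\mu_0)$. Give each group its own input symbol. The total weight $m_w$ placed on any symbol $w$ is then at most $\ell^*$.

We next find $\pi_0$ such that
\begin{equation}\label{eq:fill}
\ell_w:=m_w+\mu_0\chi(\pi_0(w))\le\ell^*\qquad\text{for all }w.
\end{equation}
This is trivial if $\mu_0=0$. Otherwise the numbers $z_w:=(\ell^*-m_w)/\mu_0$ are non-negative, and their mean is at least $\phi$ because $\phi'\ge1/q$. As $\chi^{-1}$ is convex and increasing, $\sum_w\chi^{-1}(z_w)\ge q\chi^{-1}(\phi)=1$. Taking $\pi_0(w)$ proportional to $\chi^{-1}(z_w)$ gives \eqref{eq:fill}.

By concavity, the mean of the $\ell_w$ is at most $(1-\mu_0)/q+\mu_0\phi$. Consequently
\[
1-\sum_a\mu_aG_a(\bar y_w)\le(1-2\sigma)\ell^*+2\sigma\Big(\frac{1-\mu_0}{q}+\mu_0\phi\Big)=\phi ,
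\]
which is \eqref{eq:sustain}. By Theorem~\ref{thm:general}, the capacity is at least $(\rho(\lambda)-p')\ln\lambda$. If $p'\le u^*$, choose $\lambda$ with $u(\lambda)=p'$ and apply \eqref{eq:tangent}. Otherwise choose $\lambda=\lambda^*$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:gauss}}
\subsubsection{Converse}
Allow noiseless feedback and a shared key $\Theta$, and let $M$ be uniform. Fix $\zeta\in[0,1]$ and $N_0>0$ with $\zeta^2P+N_0<N$. The encoder may allocate its power adaptively, so the jammer does the same. Define recursively in $i$, under the attack described below,
\[
v_i:=\frac1n+\bbE[X_i^2|\bY^{i-1}],\qquad
E_i:=\frac{n-i+1}{n}+\bbE\Big[nP-\sum_{j<i}X_j^2\,\Big|\,\bY^{i-1}\Big],
\]
\[
F_1:=nN_0,\qquad \tau_i:=F_iv_i/E_i,\qquad F_{i+1}:=F_i-\tau_i .
\]
The power constraint gives $E_i-v_i\ge(n-i)/n$. Hence $\tau_i>0$ and $\sum_i\tau_i\le nN_0$. Since $\bbE[E_{i+1}|\bY^{i-1}]=E_i-v_i$, the ratio $E_i/F_i=v_i/\tau_i$ is a martingale. With $P_n:=P+1/n$ we obtain
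\begin{equation}\label{eq:ratio}
\bbE[v_i/\tau_i]=P_n/N_0,\qquad \sum_i\bbE v_i\le nP_n .
\end{equation}

The jammer sends $S_i=-\zeta X_i+\sqrt{\tau'_i}\,U_i$, where $\tau_i':=\min\{\tau_i,\sqrt n\}$ and the $U_i$ are fresh standard Gaussians. Its energy is $\zeta^2|\bX|^2+\sum_i\tau_i'$ plus a martingale of variance $O(n^{3/2})$. So it respects the budget with probability $1-o(1)$. Halting the attack just before the budget is exceeded changes the error probability by $o(1)$, and we may analyse the attack without halting.

Given $\bY^{i-1}$, the output is $(1-\zeta)X_i$ plus Gaussian noise of variance $\tau'_i+\sigma^2$, independent of $(M,\Theta,X_i)$. At most $N_0\sqrt n$ indices have $\tau_i'\ne\tau_i$, and each of them contributes $O(\ln n)$ because $v_i\le nP+1$. Therefore
\[
I(M;\bY|\Theta)\le\sum_iI(M,\Theta,X_i;Y_i|\bY^{i-1})\le\sum_i\bbE\,\frac12\ln\Big(1+\frac{(1-\zeta)^2v_i}{\tau_i+\sigma^2}\Big)+o(n).
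\]
By Cauchy--Schwarz, $(N_0+\sigma^2)^2\le(\tau_i+\sigma^2)(N_0^2/\tau_i+\sigma^2)$. Together with \eqref{eq:ratio}, this bounds the average over $i$ of $\bbE[v_i/(\tau_i+\sigma^2)]$ by $P_n/(N_0+\sigma^2)$. The inequalities of Jensen and Fano now give
\[
R\le\frac12\ln\Big(1+\frac{(1-\zeta)^2P}{N_0+\sigma^2}\Big).
\]
Let $N_0\uparrow N-\zeta^2P$, and then $\zeta\uparrow\min\{1,(N+\sigma^2)/P,\sqrt{N/P}\}$. The limit is \eqref{eq:gauss}.

\subsubsection{Achievability}
Let $N<P$. The decoder multiplies its output by $\gamma\in(0,1]$. In the first case of \eqref{eq:gauss} take $\gamma=1$. In the second take $\gamma=\sqrt P(\sqrt P-\sqrt N)/((\sqrt P-\sqrt N)^2+\sigma^2)$. Put
\[
N_*:=\big((1-\gamma)\sqrt P+\gamma\sqrt N\big)^2+\gamma^2\sigma^2 .
\]
In both cases $0<N_*<P$, and \eqref{eq:gauss} equals $\frac12\ln(P/N_*)$.

Group the channel uses into letters of length $k=r+2$. Let $\cX=\{x\in\bbR^k:|x|^2\le rP\}$, which enforces the power constraint. Apply Theorem~\ref{thm:general} to the scaled outputs, with $\cY=\bar\cY=\bbR^k$, $d(x,y)=|x-y|^2$ and $\theta=1/(2N_*)$. We take $\bar Y_i$ to be the scaled output itself. Condition (A1) holds for a large constant $B$.

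At a scalar time $t$, write $\gamma Y_t-X_t=A_t+\gamma W_t$ with $A_t=(\gamma-1)X_t+\gamma S_t$. The triangle inequality gives $\sum_tA_t^2\le n(N_*-\gamma^2\sigma^2)$ over $n$ scalar uses. The sum $\sum_tA_tW_t$ is a martingale of variance $O(n)$. Thus (A2) holds for every $\Lambda>kN_*$.

The encoder estimates $\gamma Y_t$ by $\gamma(X_t+Z_t)$. It estimates $(\gamma Y_t-X_t)^2$ by $(\gamma(X_t+Z_t)-X_t)^2+\gamma^2(\sigma^2-\sigma_0^2)$. The errors are
\[
\gamma(V_t-W_t)\qquad\text{and}\qquad 2\gamma A_t(V_t-W_t)+\gamma^2(V_t^2-\sigma_0^2-W_t^2+\sigma^2).
\]
They are martingale differences of total variance $O(n)$, which gives (A3). (If $Z_t=Y_t+V_t$, use $\gamma Z_t$ and $(\gamma Z_t-X_t)^2-\gamma^2\sigma_0^2$.) For (A4), take the parity of $\lfloor Z_t\rfloor$ at the last time $t$ of a letter. The probability that $\lfloor s+V_t\rfloor$ is even is continuous and periodic in $s$ and lies in $(0,1)$, so it is bounded away from $0$ and $1$.

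It remains to find the moves. Write $x=(x',x'')\in\bbR^2\times\bbR^r$, and similarly for $y$. For $u\in\bbR^2$ with $|u|^2\le rP$, let $v=P-|u|^2/r$. Under $\pi_u$ we set $X'=u$. If $v\le N_*$, the coordinates of $X''$ are independent and uniform on $\{\pm\sqrt v\}$. If $v>N_*$, then $X''$ is uniform on the ball of radius $\sqrt{rv}$.

Let $\psi(v)=v$ for $v\le N_*$, and $\psi(v)=N_*\ln(ev/N_*)$ otherwise. Let $\delta_r:=\ln\Gamma(\frac r2+1)-\frac r2\ln\frac r{2e}$, so that $0\le\delta_r=O(\ln r)$. For all $y''$,
\begin{equation}\label{eq:mgf}
\bbE\,e^{-\theta|X''-y''|^2}\le e^{-\theta r\psi(v)+\delta_r}.
\end{equation}
For $v\le N_*$ this follows from $\cosh z\le e^{z^2/2}$. For $v>N_*$, the left side is at most $(2\pi N_*)^{r/2}$ divided by the volume of the ball, which is $(2\pi ev)^{r/2}e^{-\delta_r}$.

Since $\psi'\le1$, we have $|u|^2+r\psi(v)\ge r\psi(P)$. Also $|u-y'|^2\ge|u|^2-2\langle u,y'\rangle$. Hence, for large enough $B$, \eqref{eq:mgf} shows that $(\pi_u,G_u)$ is a move, where
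\[
G_u(y):=\rho-2\langle u,y'\rangle,\qquad \rho:=r\psi(P)-\delta_r/\theta .
\]
It is pure when $|u|^2=rP$.

Given $\mu$, cut $\mu_0$ into two halves and apply Lemma~\ref{lem:groups} to all the weights. The three group weights are the sides of a possibly degenerate triangle. So we can give each group a planar vector of length $\sqrt{rP}$ in such a way that the weighted sum is zero. For $a\ge1$ let $u_a$ be the vector of the group of $\mu_a$. Let $u_0$ be the average of the vectors of the two halves of $\mu_0$. Then $\sum_a\mu_aG_{u_a}(y)=\rho$ for every $y$, so $\rho$ is sustainable.

By Theorem~\ref{thm:general}, $C_d\ge\theta(\rho-kN_*)/k$. As $r\to\infty$ this tends to $\frac12\ln(P/N_*)$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:general}}
Put $B':=B\sqrt{2(1+B)}$, and fix $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:eps}
\Lambda+R/\theta+9\epsilon<\rho-2B'\epsilon .
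\end{equation}
Divide the block into $K:=\lceil\sqrt{\ln\ln n}\,\rceil$ consecutive chunks $I_1,\dots,I_K$ of length $b=n/K$. If $K$ does not divide $n$, we leave fewer than $K$ uses idle, which affects only $o(n)$ terms.

\medskip\noindent\emph{Code design:}
\begin{itemize}
\item \emph{Hashes and labels.} Let $\cM_1$ be the message set. For $s=1,2,3$, let $\bbF_s$ be the smallest field of characteristic two with at least $(\log_2|\cM_s|)^2$ elements, and let $\cM_{s+1}:=[K]\times\bbF_s\times\bbF_s$. Number the elements of $\cM_s$ from zero. The binary digits of $m\in\cM_s$ are then the coefficients of a polynomial $H_m$ of degree less than $\log_2|\cM_s|$.

The \emph{labels} are the elements of $\cA:=\cM_4$. Note that $|\cM_2|=n^{O(1)}$, $|\cM_3|=(\ln n)^{O(1)}$ and $|\cA|=(\ln\ln n)^{O(1)}$. A label with first coordinate $t$ is \emph{dormant} in chunks $1,\dots,t$ and \emph{active} afterwards.

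\item \emph{Plans.} Let $\cN$ be an ordered $\epsilon$-net, in the $\ell_1$ norm, contained in $\{\nu\in\cP(\cA):\max_a\nu(a)\le1/2\}$. We may take its size $T$ to be at most $(3/\epsilon)^{|\cA|}$, so that $\ln T\le(\ln\ln n)^{O(1)}$.

For each chunk $j$ and each $\nu\in\cN$, apply the definition of sustainability, with $\mu_0$ the total $\nu$-weight of the dormant labels. Every active label $a$ receives a pure move, with input $x_{j,\nu,a}$ and score $G_{j,\nu,a}$. The dormant labels share one move $(\pi_{j,\nu},G_{j,\nu,0})$, and for them we set $G_{j,\nu,a}:=G_{j,\nu,0}$. Thus
\begin{equation}\label{eq:plan}
\sum_{a\in\cA}\nu(a)G_{j,\nu,a}(\bar y)\ge\rho\qquad\text{for all }\bar y\in\bar\cY.
\end{equation}

\item \emph{Schedules.} Let $\beta:=\sqrt K/n$. Given $c\in\bbR^{\cA}$, draw an unordered pair $\{a,a'\}$ of distinct labels with probability proportional to $e^{-\beta(c(a)+c(a'))/2}$. Let $\mu_c$ be the law of a uniformly chosen member of this pair. Then $\max_a\mu_c(a)\le1/2$.

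The \emph{schedule of $c$} assigns to position $u\in[b]$ of a chunk the first point of $\cN$ whose $\ell_1$ distance from $\mu_c$ is at most $\epsilon(1+u/b)$. Because the radius varies with $u$, a small change in $c$ affects few positions.

\item \emph{Scoreboard.} Given $\bY$, set $c^0=0$. For $j=1,\dots,K$, let $(\nu_i)_{i\in I_j}$ be the schedule of $c^{j-1}$, and put
\begin{equation}\label{eq:board}
c^j(a):=c^{j-1}(a)+\sum_{i\in I_j}G_{j,\nu_i,a}(Y_i).
\end{equation}
All labels which are dormant in chunk $j$ have the same value of $c^j$. Call it $f^j$, and let $f^0=0$.

\item \emph{Codebook.} Regard $\cM_1,\cM_2,\cM_3$ as disjoint. For each $m$ in their union, each $j$, each $i\in I_j$ and each $\nu\in\cN$, draw $x_i(m,\nu)\sim\pi_{j,\nu}$ independently. For $0\le t'<t\le K$, the \emph{surplus} of $m$ is
\[
\Sigma_m(t',t):=f^t-f^{t'}-\sum_{t'b<i\le tb}d(x_i(m,\nu_i),Y_i).
\]
With $\ell_s:=\theta^{-1}\ln|\cM_s|$, define the lists
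\[
\cL_s(t):=\{m\in\cM_s:\ \Sigma_m(t',t)\ge\ell_s+2\epsilon n\text{ for some }t'<t\}.
\]
The list $\cL_s(t)$ depends only on the outputs in the first $t$ chunks.
\end{itemize}

\begin{lemma}\label{lem:list}
There is a constant $L$ such that, for all large $n$, some codebook satisfies $|\cL_s(t)|\le L$ for all $s,t$ and all output sequences with $\sum_i|y_i|^2\le Bn$.
\end{lemma}
We fix such a codebook. It is known to the jammer.

\medskip\noindent\emph{Encoder operations:}
\begin{itemize}
\item The encoder runs the recursion \eqref{eq:board} on its estimates $\hat Y_i$ in place of $Y_i$. This gives its own quantities $\hat c^j$, $\hat\nu_i$ and $\hat f^j$. It also computes
\[
\hat\Sigma(t',t):=\hat f^t-\hat f^{t'}-\sum_{t'b<i\le tb}\hat D_i .
\]
\item It sets $m_1=M$ and $t_0=0$, and works through stages $s=1,2,3$. Stage $s$ begins after chunk $t_{s-1}$. During this stage it sends $X_i=x_i(m_s,\hat\nu_i)$.
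\item Stage $s$ ends with the first chunk $t_s>t_{s-1}$ for which $\hat\Sigma(t_{s-1},t_s)\ge\ell_s+3\epsilon n$. Only then does the encoder draw a uniform key $k_s\in\bbF_s$. It sets
\[
m_{s+1}:=(t_s,\,k_s,\,H_{m_s}(k_s)).
\]
\item After stage 3 it adopts the label $a^*:=m_4$. In every chunk $j>t_3$ this label is active, and the encoder sends $X_i=x_{j,\hat\nu_i,a^*}$.
\end{itemize}

\noindent\emph{Decoder operations:}
\begin{itemize}
\item The decoder computes the scoreboard and takes for $m_4$ a label which minimizes $c^K$.
\item For $s=3,2,1$, it reads $m_{s+1}=(t,k,h)$ and takes for $m_s$ the unique $m\in\cL_s(t)$ with $H_m(k)=h$. It outputs $m_1$, or declares an error if some step fails.
\end{itemize}

\noindent\emph{Error analysis:}
Let $\cE$ be the event that the two bounds in (A2) hold and that, for all $j$ and $a$, each of the sums
\begin{gather}
\sum_{i\in I_j}\big[G_{j,\hat\nu_i,a}(\hat Y_i)-G_{j,\hat\nu_i,a}(Y_i)\big],\label{eq:m1}\\
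\sum_{i\in I_j}\big[\hat D_i-d(X_i,Y_i)\big],\label{eq:m2}\\
\sum_{i\in I_j}\sum_{a'}\nu_i(a')\big[G_{j,\nu_i,a'}(Y_i)-G_{j,\nu_i,a'}(\bar Y_i)\big]\label{eq:m3}
\end{gather}
is at most $n^{1-\eta}$ in absolute value. Both schedules of a chunk are determined before it begins, and the scores are affine. By (A3), each sum is therefore a martingale with second moment at most $B^2n^{2-3\eta}$. Chebyshev's inequality shows that $\cE$ fails with probability at most $o(1)+K(|\cA|+2)B^2n^{-\eta}=o(1)$.

Put $\omega_i:=B(1+|Y_i|)$, so that $|G(Y_i)|\le\omega_i$ for every score $G$. On $\cE$,
\begin{equation}\label{eq:omega}
\sum_{i}\omega_i^2\le B'^2n,\qquad\text{and hence}\qquad\sum_{i\in I}\omega_i\le B'\sqrt{n|I|}\quad\text{for every }I\subseteq[n].
\end{equation}
The next two lemmas say that at most one label has a low score, and that the encoder follows the scoreboard.

\begin{lemma}\label{lem:sep}
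On $\cE$, all labels $a\ne a'$ satisfy $\frac12\big(c^K(a)+c^K(a')\big)\ge n(\rho-2B'\epsilon)-o(n)$.
\end{lemma}

\begin{lemma}\label{lem:track}
On $\cE$, we have $\max_j\|\hat c^j-c^j\|_\infty=o(n)$, and the set $J:=\{i:\hat\nu_i\ne\nu_i\}$ has size $o(n)$.
\end{lemma}

Assume that $\cE$ occurs and that $n$ is large. Define the actual surplus
\[
\Sigma(t',t):=f^t-f^{t'}-\sum_{t'b<i\le tb}d(X_i,Y_i).
\]
By Lemma~\ref{lem:track} and the bound on \eqref{eq:m2}, $\hat\Sigma=\Sigma+o(n)$ uniformly in $t',t$. By \eqref{eq:omega} and $d\ge0$, one chunk adds at most $B'n/\sqrt K=o(n)$ to $\Sigma$. So the actual surplus of stage $s$, whether or not the stage is completed, is at most $\ell_s+3\epsilon n+o(n)$.

Let $t^*=t_3$ if all three stages are completed, and $t^*=K$ otherwise. Adding over the stages and using $\ell_2,\ell_3=o(n)$ gives
\begin{equation}\label{eq:birth}
f^{t^*}\le\sum_{i\le t^*b}d(X_i,Y_i)+n(R/\theta+9\epsilon)+o(n).
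\end{equation}
At least two labels are dormant throughout, so $f^K\ge n(\rho-2B'\epsilon)-o(n)$ by Lemma~\ref{lem:sep}. If $t^*=K$, this contradicts \eqref{eq:birth}, (A2) and \eqref{eq:eps}. Hence all three stages are completed.

The label $a^*$ is dormant up to chunk $t_3$, so $c^{t_3}(a^*)=f^{t_3}$. At each later time $i\notin J$, the encoder plays the very move which the scoreboard ascribes to $a^*$. The score of that move is at most $d(X_i,Y_i)$. The times in $J$ contribute $o(n)$, by \eqref{eq:omega}. With \eqref{eq:birth} and (A2),
\[
c^K(a^*)\le n(\Lambda+R/\theta+9\epsilon)+o(n).
\]
By \eqref{eq:eps} and Lemma~\ref{lem:sep}, every other label has a strictly larger score. The decoder thus finds $m_4$.

During stage $s$ we have $X_i=x_i(m_s,\nu_i)$ for $i\notin J$. By (A1) and \eqref{eq:omega},
\[
\Sigma_{m_s}(t_{s-1},t_s)\ge\Sigma(t_{s-1},t_s)-o(n)\ge\ell_s+3\epsilon n-o(n).
\]
So $m_s\in\cL_s(t_s)$, and this list has at most $L$ members.

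On $\cE$, an error therefore requires the following for some $s$: the list $\cL_s(t_s)$ has at most $L$ members, and one of them, $m\ne m_s$, satisfies $H_m(k_s)=H_{m_s}(k_s)$. We bound the probability of this event without conditioning on $\cE$. Both $m_s$ and the list are fixed before $k_s$ is drawn, and at most $L\log_2|\cM_s|$ keys cause a collision. The probability is thus at most $L/\log_2|\cM_s|=o(1)$. This proves the first assertion.

\medskip\noindent\emph{Deterministic encoding:}
Only the three keys are random. Assume (A4), let $F$ be the size of the range of $\varphi$, and put
\[
r_s:=\Big\lceil\frac{2\ln\log_2|\cM_s|}{\ln(1/\xi)}\Big\rceil .
\]
Now let $\bbF_s$ be the smallest field of characteristic two with at least $F^{r_s}$ elements. Its size is $(\ln|\cM_s|)^{O(1)}$, so the bounds on $|\cM_2|$, $|\cM_3|$ and $|\cA|$ still hold.

After every chunk, insert $\max_sr_s=O(\ln n)$ idle uses. In them a fixed input is sent and the outputs are ignored. Their total number is $o(n)$, and since $d\ge0$ they affect the analysis only through $o(n)$ terms. The key $k_s$ is the image, under a fixed injection into $\bbF_s$, of the values $\varphi(Z_i)$ at the first $r_s$ idle uses after chunk $t_s$.

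Given everything up to the end of that chunk, each key has probability at most $\xi^{r_s}\le(\log_2|\cM_s|)^{-2}$. This is the only property of the keys used above. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:weak}}
Let $\alpha<1/2$. The estimates in the proof of Theorem~\ref{thm:disc} now have magnitude $O(n^\alpha)$. Hence $\sum_i\bbE|\Xi_i|^2=O(n^{1+2\alpha})$, and (A3) holds for any $0<\eta<(1-2\alpha)/3$. The rest of that proof is unchanged.

Let $\alpha>1/2$, and replace the observations by independent fair bits. For any code, message and jammer, the chain rule bounds the relative entropy between the two laws of all signals by $4n^{1-2\alpha}$. By Pinsker's inequality the error probability changes by $o(1)$. Fair bits are of no use to an encoder which has private randomness, and the encoder is always free to ignore its observations. \hfill\IEEEQED

\section{Discussion and Conclusion}\label{sec:discussion}
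The degree of myopicity plays a different role here than in~\cite{bj}.

\emph{Full state-myopicity:} For bit flips without random noise, if $Z$ is independent of $S$, we are in the setting of~\cite{djls,cjl}. The capacity at $p=1/4$ is zero.

\emph{Partial or zero state-myopicity:} For every other finite observation channel, the capacity is the Berlekamp--Zigangirov curve. At $p=1/4$ it is $\frac1{12}\ln(2+\sqrt5)$ nats, or about $0.17$ bits. The encoder does not use its view to cancel individual states. It uses it to estimate a few long averages, and for this any informative channel suffices.

The results concern capacity only. The codes are not explicit, and our bounds converge very slowly. When random noise is present, the converses use the jammer's knowledge of past outputs; against a jammer without that knowledge, the formulas remain achievable. We have not determined the capacity for $q\ge3$ when there is random noise or when $P_{Z|S}$ is rank deficient. Nor do we know whether a full-rank observation matches noiseless feedback on every finite channel with an online jammer. Theorem~\ref{thm:general} supplies a lower bound for that question.

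\appendices
\section{Proofs of the Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:list}]
Within a chunk, the index of the scheduled net point does not increase with the position. A schedule is therefore determined by how often each point is used. So there are at most $(b+1)^{TK}=e^{o(n)}$ possible sequences $(\nu_i)_{i\le n}$. We treat this sequence and $\by$ as independent arguments of
\[
\Sigma_m(t',t)=\sum_{t'<j\le t}\ \sum_{i\in I_j}\big[G_{j,\nu_i,0}(y_i)-d(x_i(m,\nu_i),y_i)\big].
\]

Fix both arguments, and fix $s$. By \eqref{eq:move} and the independence of the codebook entries, $\bbE e^{\theta\Sigma_m(t',t)}\le1$. Call $m\in\cM_s$ \emph{heavy} if $\Sigma_m(t',t)\ge\ell_s+\epsilon n$ for some $t'<t$. By Markov's inequality, this has probability at most $K^2e^{-\theta\epsilon n}/|\cM_s|$. These events are independent for different $m$. Hence $L$ or more elements are heavy with probability at most $(K^2e^{-\theta\epsilon n})^L$.

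For any constant $\epsilon'>0$, the set $\{\by\in\cY^n:\sum_i|y_i|^2\le Bn\}$ contains an $\epsilon'\sqrt n$-net with $e^{O(n)}$ points. Replace $\by$ by a nearest net point $\by'$, keeping $(\nu_i)$ fixed. By (A1) and Cauchy--Schwarz, each surplus changes by at most
\[
\sum_i2B(1+|y_i|+|y_i'|)\,|y_i-y_i'|=O(\epsilon'n).
\]
Choose $\epsilon'$ so that this is at most $\epsilon n$. Every member of $\cL_s(t)$ is then heavy for $\by'$ and the same sequence $(\nu_i)$. For a large enough constant $L$, the union bound over $s$, the sequences $(\nu_i)$ and the net points is less than one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sep}]
Define
\[
\Phi(c):=-\frac1\beta\ln\sum_{\{a,a'\}}e^{-\beta(c(a)+c(a'))/2},
\]
where the sum is over unordered pairs of distinct labels. Then $\Phi(c)\le\frac12(c(a)+c(a'))$ for every such pair. Also $\Phi(0)\ge-2n\ln|\cA|/\sqrt K=-o(n)$.

Let $\Delta^j:=c^j-c^{j-1}$. Apply Hoeffding's lemma to $\frac12(\Delta^j(a)+\Delta^j(a'))$ under the distribution on pairs which defines $\mu_{c^{j-1}}$. This gives
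\[
\Phi(c^j)\ge\Phi(c^{j-1})+\langle\mu_{c^{j-1}},\Delta^j\rangle-\frac\beta2\|\Delta^j\|_\infty^2 .
\]
We have $\|\Delta^j\|_\infty^2\le b\sum_{i\in I_j}\omega_i^2$. By \eqref{eq:omega}, the last terms add up to at most $\beta bB'^2n=B'^2n/\sqrt K=o(n)$.

For $i\in I_j$, the point $\nu_i$ is within $2\epsilon$ of $\mu_{c^{j-1}}$. By \eqref{eq:plan} and the bound on \eqref{eq:m3},
\[
\langle\mu_{c^{j-1}},\Delta^j\rangle\ge\sum_{i\in I_j}\Big[\sum_a\nu_i(a)G_{j,\nu_i,a}(Y_i)-2\epsilon\omega_i\Big]\ge b\rho-n^{1-\eta}-2\epsilon\sum_{i\in I_j}\omega_i .
\]
Summing over $j$ and using $\sum_i\omega_i\le B'n$ gives $\Phi(c^K)\ge n(\rho-2B'\epsilon)-o(n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:track}]
Along the segment from $c$ to $\hat c$, the derivative of the distribution on pairs has $\ell_1$ norm at most $2\beta\|c-\hat c\|_\infty$. Hence $\|\mu_c-\mu_{\hat c}\|_1\le2\beta\|c-\hat c\|_\infty$.

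Suppose that the schedules of $c$ and $\hat c$ differ at position $u$. Then, for some $\nu\in\cN$, the radius $\epsilon(1+u/b)$ lies between $\|\nu-\mu_c\|_1$ and $\|\nu-\mu_{\hat c}\|_1$. The radii are spaced $\epsilon/b$ apart. So the schedules differ in at most $T(1+2\beta b\|c-\hat c\|_\infty/\epsilon)$ positions.

Let $\delta_j:=\max\{n^{-\eta},\|\hat c^j-c^j\|_\infty/n\}$. Since $\beta b\le1$, we obtain
\begin{equation}\label{eq:mismatch}
|J\cap I_j|\le3Tn\delta_{j-1}/\epsilon .
\end{equation}
The increments of $\hat c(a)$ and $c(a)$ in chunk $j$ differ by the sum \eqref{eq:m1}, plus at most $2\omega_i$ for each $i\in J\cap I_j$. By \eqref{eq:omega} and \eqref{eq:mismatch}, as long as $\delta_{j-1}\le1$,
\[
\delta_j\le\delta_{j-1}+n^{-\eta}+2B'\sqrt{3T\delta_{j-1}/\epsilon}\le Q\sqrt{\delta_{j-1}},\qquad Q:=2+2B'\sqrt{3T/\epsilon}.
\]
For large $n$ we have $2^{-K}\ln n\ge\sqrt{\ln n}$, whereas $\ln Q\le(\ln\ln n)^{O(1)}$. Starting from $\delta_0=n^{-\eta}$, induction gives
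\[
\delta_j\le Q^2n^{-\eta2^{-j}}\le Q^2e^{-\eta\sqrt{\ln n}}=o(1)\qquad(0\le j\le K),
\]
and in particular the condition $\delta_{j-1}\le1$ is maintained. Finally, \eqref{eq:mismatch} yields
\[
|J|/n\le3KTQ^2e^{-\eta\sqrt{\ln n}}/\epsilon=o(1).
\]
\end{IEEEproof}

\end{document}
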